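\documentclass[11pt,leqno]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,latexsym,theorem}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\MLE}{\mathrm{MLE}}
\newcommand{\LSE}{\mathrm{LSE}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\distr}{\stackrel{{\mathcal L}}{\longrightarrow}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

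\begin{center}
{\bfseries\Large A short proof of the limit theorems for drift estimators\\[1mm]
in a subcritical affine two factor model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\renewcommand{\thefootnote}{}
\footnotetext{\textit{2020 Mathematics Subject Classifications\/}: 62F12, 60J25.}
\footnotetext{\textit{Key words and phrases\/}: affine process, drift estimation,
zero-one law, reversibility.}

\begin{abstract}
Barczy, D\"oring, Li and Pap showed that the maximum likelihood and least squares
estimators of the drift of a subcritical affine two factor model are strongly
consistent and asymptotically normal. We give a short proof of these results under
the same hypotheses, including a proof of the ergodic theorem that they require.
No Lyapunov function, Harris recurrence or coupling is used. The proof also gives
the asymptotic covariance matrices as rational functions of the parameters.
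\end{abstract}

\section{Introduction}

The subject of this note is the diffusion $Z=(Y,X)$ given by
\begin{equation}\label{SDE}
 \begin{cases}
  \dd Y_t=(a-bY_t)\,\dd t+\sqrt{Y_t}\,\dd L_t,\\
  \dd X_t=(m-\theta X_t)\,\dd t+\sqrt{Y_t}\,\dd B_t,
 \end{cases}
 \qquad t\geq0,
\end{equation}
with a two-dimensional standard Wiener process $(L,B)$. Its first factor is a
Cox--Ingersoll--Ross (CIR) process. We work in the subcritical case, and our
standing assumptions are
\begin{equation}\label{standing}
 a,b,\theta>0,\qquad m\in\RR,\qquad \PP(Y_0>0)=1,\qquad
 \text{$Z_0$ is independent of $(L,B)$.}
\end{equation}
No moment condition is imposed on $Z_0$.

Barczy, D\"oring, Li and Pap \cite{BDLP} studied four estimators based on a
continuous observation on $[0,T]$: the maximum likelihood estimator (MLE) of
$(a,b,m,\theta)$, the least squares estimator (LSE) of $(m,\theta)$, and the MLE and
LSE of $\theta$ when $m$ is known. They proved strong consistency and asymptotic
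normality of the MLEs for $a>\frac12$ and of the LSEs for $a>0$, and also strong
consistency of the MLE of $\theta$ for $a=\frac12$. These are Theorems 5.1, 5.2, 6.1,
6.2, 7.1, 7.2, 8.1 and 8.3 in \cite{BDLP}. We prove all of them, see Theorems
\ref{Thm_cons} and \ref{Thm_norm}.

The difficult point is the almost sure convergence, for an arbitrary initial value,
of time averages such as $\frac1T\int_0^T X_s^2/Y_s\,\dd s$. In \cite{BDLP} it is
imported from the companion paper \cite{BDLP2}. There the stationary distribution is
found by analysing a Riccati equation, the ergodic theorem is derived from the
Foster--Lyapunov criteria of Meyn and Tweedie, and a further theorem provides a
density and moments of all orders. The Meyn--Tweedie theory also underlies the
extensions by Bolyog and Pap \cite{BP}, Jin et al.\ \cite{JKR}, Zhang and Glynn
\cite{ZG}, Mayerhofer et al.\ \cite{MSV} and Ben Alaya et al.\ \cite{BDF}. Bao and
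Wang \cite{BW} and Chen and Li \cite{CL} treat related two factor models by coupling.
Friesen et al.\ \cite{FJR} use Wasserstein estimates, and their Corollary 1.7 on time
averages asserts convergence in $L^p$ rather than almost surely. These methods give
rates of convergence to equilibrium, which ours does not, but the limit theorems for
the estimators need no rate.

We use instead two properties that can be read off from the CIR transition density.
\begin{itemize}
\item It is \emph{positive}. Hence all transition probabilities of $Z$ have the same
 null sets. This gives a zero-one law, which carries Birkhoff's theorem over to every
 initial value. It also shows that every matrix we have to invert is invertible.
\item It is \emph{reversible}. This lets us write down a stationary solution, for
 which the conditional variance of $X_0$ given $Y_0$ is an affine function of $Y_0$.
 Hence every expectation we need reduces to moments of a Gamma distribution. This
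 includes $\EE(X_\infty^2/Y_\infty)$, which is bounded by H\"older's inequality in
 \cite{BDLP} and not evaluated.
\end{itemize}
The four estimators are then treated together, as instances of one weighted
regression.

The general tools are classical. The principle that equivalent transition
probabilities force ergodicity is due to Doob \cite{Doob}, and the stationary
martingale in our proof of Proposition \ref{Pro_LLN} is used in the same way by Kulik
and Scheutzow \cite[proof of Lemma 2]{KS}. Conditioning on $Y$ to make $X$ Gaussian is
a familiar device for this model, see \cite{BDLP2}, \cite{JKR} and \cite{BDF}. As in
\cite{BDLP}, the estimation error is written as a normalized martingale. Our
contribution is the short route from the CIR density to the statistical theorems.

Section \ref{S_prel} contains the probabilistic part of the proof. The estimators are
introduced in Section \ref{S_exist}, and their consistency and asymptotic normality
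are proved in Sections \ref{S_cons} and \ref{S_norm}. The likelihood function is
derived in the Appendix.

\section{Preliminaries}\label{S_prel}

Put $\RR_+:=[0,\infty)$ and $\mu:=m/\theta$. For $a>0$ and $b\in\RR$, the first
equation in \eqref{SDE} has a pathwise unique non-negative strong solution, and this
solution never reaches $0$ if $a\geq\frac12$ and $Y_0>0$, see Ikeda and Watanabe
\cite[Chapter IV, Example 8.2]{IW}. The second equation is linear, with solution
\begin{equation}\label{X}
 X_t-\mu=\ee^{-\theta t}(X_0-\mu)+\int_0^t\ee^{-\theta(t-s)}\sqrt{Y_s}\,\dd B_s .
\end{equation}
Thus $Y$ and $Z$ are Markov processes with continuous paths, and $Z$ lives in
\[
 S:=(0,\infty)\times\RR\quad\text{if $a\geq\tfrac12$,}\qquad\qquad
 S:=\RR_+\times\RR\quad\text{if $a<\tfrac12$.}
\]
We write $\PP_z$ for the law of $Z$ on $C(\RR_+,S)$ when $Z_0=z$. For an initial
distribution $\nu$ the law is $\PP_\nu=\int\PP_z\,\nu(\dd z)$. Since $Y$ is a function
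of $(Y_0,L)$, it is independent of $B$. So, given the path of $Y$, the integral in
\eqref{X} is centred normal with variance $\int_0^t\ee^{-2\theta(t-s)}Y_s\,\dd s$.

For $t>0$ let $\varrho:=\ee^{-bt}$ and $c:=2b/(1-\varrho)$. The transition density of
$Y$ is a Poisson mixture of Gamma densities (see Cox et al.\ \cite{CIR}):
\begin{equation}\label{density}
 p_t(y,y')=\sum_{n=0}^\infty\ee^{-c\varrho y}\frac{(c\varrho y)^n}{n!}\cdot
 \frac{c^{2a+n}(y')^{2a+n-1}\ee^{-cy'}}{\Gamma(2a+n)},\qquad y\geq0,\quad y'>0 .
\end{equation}
This holds for every $a>0$. Indeed, the Laplace transform of the right hand side at
$\lambda\geq0$ is $F(t,y)=q^{-2a}\ee^{-\lambda\varrho y/q}$ with $q:=1+\lambda/c$. It
satisfies $\partial_tF=(a-by)\partial_yF+\frac12y\,\partial_y^2F$ and
$F(0,y)=\ee^{-\lambda y}$, so $F(t-s,Y_s)$, $s\in[0,t]$, is a bounded martingale with
terminal value $\ee^{-\lambda Y_t}$.

The mean of \eqref{density} is $\frac ab+\ee^{-bt}(y-\frac ab)$. Further, let $\gamma$
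be the Gamma density proportional to $y^{2a-1}\ee^{-2by}$. Since $2b+c\varrho=c$, we
have, term by term,
\begin{equation}\label{rev}
 \gamma(y)\,p_t(y,y')=\gamma(y')\,p_t(y',y),\qquad y,y'>0 .
\end{equation}

\begin{Lem}\label{Lem_equiv}
For all $z\in S$ and $t>0$, the law of $Z_t$ under $\PP_z$ is equivalent to Lebesgue
measure on $(0,\infty)\times\RR$.
\end{Lem}

\noindent{\bf Proof.}
By \eqref{density}, the law of $Y_t$ is equivalent to Lebesgue measure on
$(0,\infty)$. In particular $Y_t>0$ a.s., so, given the path of $Y$, the variable $X_t$
is normal with positive variance. Hence a Borel set $C$ satisfies $\PP_z(Z_t\in C)=0$
if and only if the section $\{x:(Y_t,x)\in C\}$ is a.s.\ Lebesgue null, that is, if and
only if $\{x:(y,x)\in C\}$ is Lebesgue null for almost every $y>0$. Now apply Fubini's
theorem.
\proofend

\begin{Lem}\label{Lem_stat}
The process $Z$ has a stationary distribution $\pi$ with the following properties. If
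$Z_\infty=(Y_\infty,X_\infty)$ has law $\pi$, then $Y_\infty$ has density $\gamma$, and
\begin{equation}\label{cond}
 \EE(X_\infty\mid Y_\infty)=\mu,\qquad
 \EE\big((X_\infty-\mu)^2\mid Y_\infty\big)=\frac{a+2\theta Y_\infty}{2\theta(b+2\theta)} .
\end{equation}
\end{Lem}

\noindent{\bf Proof.}
Let $(Y_{-t})_{t\geq0}$ be a CIR process with transition density \eqref{density} and
initial density $\gamma$, and let $\xi$ be standard normal. Take them independent of
each other and of $(L,B)$. Continue $Y$ to positive times by the first equation in
\eqref{SDE}. By \eqref{rev}, the process $(Y_t)_{t\in\RR}$ is stationary. Put
\[
 V_t:=\int_{-\infty}^t\ee^{-2\theta(t-s)}Y_s\,\dd s,\qquad X_0:=\mu+\sqrt{V_0}\,\xi,
\]
noting that $\EE(V_t)<\infty$. By \eqref{X}, given the whole path of $Y$, the variable
$X_t$ has law $\cN(\mu,V_t)$ for each $t\geq0$. The law of $(Y_t,V_t)$ does not depend
on $t$, hence neither does the law $\pi$ of $(Y_t,X_t)$. Finally, \eqref{cond} follows
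from
\[
 \EE(V_0\mid Y_0)
 =\int_0^\infty\ee^{-2\theta s}\Big(\frac ab+\ee^{-bs}\Big(Y_0-\frac ab\Big)\Big)\dd s
 =\frac{a+2\theta Y_0}{2\theta(b+2\theta)} .
\]
\proofend

\medskip
We use Birkhoff's theorem in the following form, see Kallenberg
\cite[Chapter 10]{Kal}: if a measurable real process $(\zeta_t)_{t\geq0}$ is strictly
stationary and $\EE|\zeta_0|<\infty$, then $\frac1T\int_0^T\zeta_s\,\dd s$ converges
a.s.\ to a random variable with mean $\EE(\zeta_0)$.

\begin{Pro}\label{Pro_LLN}
Let $f:S\to\RR$ be continuous with $\EE|f(Z_\infty)|<\infty$. Then, for every initial
distribution on $S$,
\begin{equation}\label{LLN}
 \lim_{T\to\infty}\frac1T\int_0^Tf(Z_s)\,\dd s=\EE f(Z_\infty)\qquad\text{a.s.}
\end{equation}
\end{Pro}

\noindent{\bf Proof.}
Let $A\subset C(\RR_+,S)$ be a Borel set which is invariant, meaning that a path
$\omega$ belongs to $A$ if and only if $\omega(1+\cdot)$ does. Put $h(z):=\PP_z(A)$. We
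claim that $h\equiv0$ or $h\equiv1$.

By the Markov property and martingale convergence,
\[
 h(Z_n)=\PP_\pi(A\mid Z_s,\ s\leq n)\to\mathbf 1_A\qquad
 \text{$\PP_\pi$-a.s.\ as $n\to\infty$.}
\]
The law of $h(Z_n)$ under $\PP_\pi$ does not depend on $n$, so it is the law of
$\mathbf 1_A$. In particular, $h(z_0)\in\{0,1\}$ for some $z_0\in S$. The Markov
property also gives $h(z)=\EE_zh(Z_1)$ for all $z\in S$. As $0\leq h\leq1$, it follows
that $h(Z_1)=h(z_0)$ holds $\PP_{z_0}$-a.s. By Lemma \ref{Lem_equiv} it then holds
$\PP_z$-a.s.\ for every $z$. Thus $h(z)=h(z_0)$ for every $z$, as claimed.

Under $\PP_\pi$, Birkhoff's theorem shows that the averages in \eqref{LLN} converge
a.s.\ to a random variable with mean $\EE f(Z_\infty)$. For each $u\in\RR$, the set of
paths whose averages converge to a limit not exceeding $u$ is invariant, so it has
$\PP_\pi$-probability $0$ or $1$. The limit is therefore a.s.\ constant, and equal to
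its mean. So the invariant set of paths satisfying \eqref{LLN} has
$\PP_\pi$-probability $1$. By the claim, it has $\PP_z$-probability $1$ for every
$z\in S$.
\proofend

\begin{Rem}
By \eqref{density}, any stationary distribution is concentrated on $S$. Starting from
it and taking expectations in \eqref{LLN} for bounded $f$, we see that it equals $\pi$.
Thus $(Y_\infty,X_\infty)$ has the same meaning here as in \cite{BDLP}.
\proofend
\end{Rem}

The next lemma is standard, and we include its proof for completeness.

\begin{Lem}\label{Lem_mart}
Let $M$ be a $d$-dimensional continuous local martingale with $M_0=0$, and let
$T\to\infty$.
\begin{enumerate}
\item[{\rm(i)}] If $d=1$ and $\langle M\rangle_T\to\infty$ a.s., then
 $M_T/\langle M\rangle_T\to0$ a.s.
\item[{\rm(ii)}] If $\langle M\rangle_T/T\to H$ a.s., where $H$ is non-random and
 positive definite, then $M_T/T\to0$ a.s.\ and $M_T/\sqrt T\distr\cN_d(0,H)$.
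\end{enumerate}
\end{Lem}

\noindent{\bf Proof.}
Passing to $v^\top M$, $v\ne0$, and using the Cram\'er--Wold device, we may take $d=1$
in (ii) as well. Since $\langle M\rangle_T\to\infty$, the Dambis--Dubins--Schwarz
theorem \cite[Theorem 18.4]{Kal} gives $M_T=\cW_{\langle M\rangle_T}$ with a standard
Wiener process $\cW$. Both almost sure statements follow from $\cW_u/u\to0$ as
$u\to\infty$. Further, $\cW_{HT}/\sqrt T$ has law $\cN(0,H)$, and for $\varepsilon>0$
and $\delta\in(0,H)$, by scaling,
\[
 \PP\big(|M_T-\cW_{HT}|>\varepsilon\sqrt T\big)
 \leq\PP\big(|\langle M\rangle_T/T-H|>\delta\big)
 +\PP\Big(\sup_{|u-H|\leq\delta}|\cW_u-\cW_H|>\varepsilon\Big).
\]
Let $T\to\infty$ and then $\delta\downarrow0$.
\proofend

\section{Existence and uniqueness of the estimators}\label{S_exist}

Whenever an MLE is considered, we assume $a\geq\frac12$. In each row of the table
\[
\renewcommand{\arraystretch}{1.4}
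\begin{array}{c|c|c|c|c|c}
 &\vartheta&R_t&W_t&\Phi(y,x)^\top&w(y,x)\\ \hline
 \MLE&(a,b,m,\theta)^\top&(Y_t,X_t)^\top&(L_t,B_t)^\top&
   \begin{bmatrix}1&-y&0&0\\0&0&1&-x\end{bmatrix}&1/y\\
 \MLE&\theta&X_t-mt&B_t&-x&1/y\\
 \LSE&(m,\theta)^\top&X_t&B_t&\begin{bmatrix}1&-x\end{bmatrix}&1\\
 \LSE&\theta&X_t-mt&B_t&-x&1
\end{array}
\]
the functions $\Phi$ and $w$ are continuous on $S$, and \eqref{SDE} gives
\begin{equation}\label{regr}
 \dd R_t=\Phi(Z_t)^\top\vartheta\,\dd t+\sqrt{Y_t}\,\dd W_t .
\end{equation}
The estimator $\widehat\vartheta_T$ of $\vartheta\in\RR^d$ is defined as the maximizer
over $v\in\RR^d$ of
\begin{equation}\label{contrast}
 \ell_T(v):=v^\top\int_0^T(w\Phi)(Z_s)\,\dd R_s-\frac12\,v^\top G_Tv,\qquad
 \text{where}\quad G_T:=\int_0^T(w\Phi\Phi^\top)(Z_s)\,\dd s .
\end{equation}
In the first two rows $\ell_T$ is the log-likelihood function up to a term not
depending on $v$, see the Appendix. In all four rows, \eqref{est} below is the matrix
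form of the estimator given in \cite[Sections 3 and 4]{BDLP}.

The table shows that
\begin{equation}\label{line}
 \text{for $v\ne0$, the set $\{z\in S:\Phi(z)^\top v=0\}$ lies in a line parallel to a
 coordinate axis.}
\end{equation}

\begin{Lem}\label{Lem_exist}
Almost surely, $G_T$ is positive definite for all $T>0$. Hence $\ell_T$ has the unique
maximizer
\begin{equation}\label{est}
 \widehat\vartheta_T=G_T^{-1}\int_0^T(w\Phi)(Z_s)\,\dd R_s,
\end{equation}
and
\begin{equation}\label{error}
 \widehat\vartheta_T-\vartheta=G_T^{-1}M_T,\qquad\text{where}\quad
 M_T:=\int_0^T\sqrt{Y_s}\,(w\Phi)(Z_s)\,\dd W_s .
\end{equation}
\end{Lem}

\noindent{\bf Proof.}
If $v^\top G_Tv=0$ for some $v\ne0$, then by continuity $\Phi(Z_s)^\top v=0$ for all
$s\in[0,T]$. By \eqref{line}, $Y$ or $X$ is then constant on $[0,T]$. But by Lemma
\ref{Lem_equiv}, almost surely $Y_{1/n}\ne Y_0$ and $X_{1/n}\ne X_0$ for all $n\in\NN$.
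This proves the first assertion and \eqref{est}. Inserting \eqref{regr} into
\eqref{est} gives \eqref{error}.
\proofend

\section{Consistency of the estimators}\label{S_cons}

\begin{Lem}\label{Lem_GH}
Assume \eqref{standing}, and for the MLEs assume also $a>\frac12$. Then the matrices
\[
 G:=\EE\big((w\Phi\Phi^\top)(Z_\infty)\big),\qquad
 H:=\EE\big(Y_\infty\,(w^2\Phi\Phi^\top)(Z_\infty)\big)
\]
are finite and positive definite, and $G_T/T\to G$ and $\langle M\rangle_T/T\to H$
a.s.\ as $T\to\infty$.
\end{Lem}

\noindent{\bf Proof.}
Each non-zero entry of $w\Phi\Phi^\top$ and $yw^2\Phi\Phi^\top$ is $\pm y^jx^k$ with
$j\in\{-1,0,1\}$ and $k\in\{0,1,2\}$, and $j=-1$ occurs only for the MLEs. By
\eqref{cond} and $|x|^k\leq1+x^2$, the expectation $\EE(Y_\infty^j|X_\infty|^k)$ is at
most a constant times $\int_0^\infty y^j(1+y)\gamma(y)\,\dd y$, which is finite since
$2a+j>0$. Proposition \ref{Pro_LLN} now gives both limits. Being stationary, $\pi$ has
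a density by Lemma \ref{Lem_equiv}, so it gives no mass to a line. Hence $G$ and $H$
are positive definite by \eqref{line}.
\proofend

\begin{Thm}\label{Thm_cons}
Assume \eqref{standing}. Then $\widehat\vartheta_T\to\vartheta$ a.s.\ as $T\to\infty$
for both LSEs, for the MLE of $(a,b,m,\theta)$ if $a>\frac12$, and for the MLE of
$\theta$ if $a\geq\frac12$.
\end{Thm}

\noindent{\bf Proof.}
Whenever Lemma \ref{Lem_GH} applies, \eqref{error} and Lemma \ref{Lem_mart}\,(ii) give
\[
 \widehat\vartheta_T-\vartheta=(G_T/T)^{-1}(M_T/T)\to0\qquad\text{a.s.}
\]
There remains the MLE of $\theta$ with $a=\frac12$, for which we argue as in
\cite{BDLP}. Here $G_T=\langle M\rangle_T\geq\int_0^TX_s^2/(1+Y_s)\,\dd s$. This tends
to infinity a.s.\ by Proposition \ref{Pro_LLN}, since
$0<\EE(X_\infty^2/(1+Y_\infty))<\infty$ by \eqref{cond}. Now use \eqref{error} and
Lemma \ref{Lem_mart}\,(i).
\proofend

\section{Asymptotic behaviour of the estimators}\label{S_norm}

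\begin{Thm}\label{Thm_norm}
Assume \eqref{standing}, and for the MLEs assume also $a>\frac12$. Then
\[
 \sqrt T\,(\widehat\vartheta_T-\vartheta)\distr\cN_d(0,\Sigma)\qquad
 \text{as $T\to\infty$,}
\]
where $\Sigma$ is as follows.
\begin{enumerate}
\item[{\rm(i)}] For the MLE of $(a,b,m,\theta)$, we have
 $\Sigma=\diag(\Sigma_1^{\MLE},\Sigma_2^{\MLE})$ with
 \[
  \Sigma_1^{\MLE}:=\begin{bmatrix}\EE(1/Y_\infty)&-1\\-1&\EE(Y_\infty)\end{bmatrix}^{-1},
  \quad
  \Sigma_2^{\MLE}:=\begin{bmatrix}\EE(1/Y_\infty)&-\EE(X_\infty/Y_\infty)\\
   -\EE(X_\infty/Y_\infty)&\EE(X_\infty^2/Y_\infty)\end{bmatrix}^{-1}.
 \]
\item[{\rm(ii)}] For the MLE of $\theta$, we have $\Sigma=1/\EE(X_\infty^2/Y_\infty)$.
\item[{\rm(iii)}] For the LSE of $(m,\theta)$, we have
 $\Sigma=\Sigma^{\LSE}:=G^{-1}HG^{-1}$ with
 \[
  G=\begin{bmatrix}1&-\EE(X_\infty)\\-\EE(X_\infty)&\EE(X_\infty^2)\end{bmatrix},\qquad
  H=\begin{bmatrix}\EE(Y_\infty)&-\EE(X_\infty Y_\infty)\\
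   -\EE(X_\infty Y_\infty)&\EE(X_\infty^2Y_\infty)\end{bmatrix}.
 \]
\item[{\rm(iv)}] For the LSE of $\theta$, we have
 $\Sigma=\EE(X_\infty^2Y_\infty)/(\EE(X_\infty^2))^2$.
\end{enumerate}
\end{Thm}

\noindent{\bf Proof.}
By \eqref{error}, Lemma \ref{Lem_GH}, Lemma \ref{Lem_mart}\,(ii) and Slutsky's lemma,
\[
 \sqrt T\,(\widehat\vartheta_T-\vartheta)=(G_T/T)^{-1}\big(M_T/\sqrt T\big)
 \distr\cN_d(0,G^{-1}HG^{-1}).
\]
For the MLEs, $yw^2=w$, so $H=G$ and the covariance matrix is $G^{-1}$. The four cases
are now read off from the table.
\proofend

\medskip
Writing out the inverses of the $2\times2$ matrices gives the formulas in Theorems
7.2, 7.1, 8.3 and 8.1 of \cite{BDLP}, respectively.

\begin{Rem}
Formula \eqref{cond} also evaluates these covariances. Put $U:=X_\infty-\mu$ and
$\kappa:=\theta/(b+2\theta)$, and let $a>\frac12$ wherever $1/Y_\infty$ occurs. From
$\EE(1/Y_\infty)=\frac{2b}{2a-1}$, $\EE(Y_\infty)=\frac ab$ and
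$\EE(Y_\infty^2)=\frac{a(2a+1)}{2b^2}$ we get
\[
 \EE(U^2/Y_\infty)=\frac{a-\kappa}{\theta(2a-1)},\qquad
 \EE(U^2)=\frac a{2b\theta},\qquad
 \EE(U^2Y_\infty)=\frac{a(a+\kappa)}{2b^2\theta}.
\]
Since $\EE(U\mid Y_\infty)=0$, for $j\in\{-1,0,1\}$ we have
\[
 \EE\left(Y_\infty^j\begin{bmatrix}1&-X_\infty\\-X_\infty&X_\infty^2\end{bmatrix}\right)
 =\begin{bmatrix}1&0\\-\mu&1\end{bmatrix}
  \begin{bmatrix}\EE(Y_\infty^j)&0\\0&\EE(U^2Y_\infty^j)\end{bmatrix}
  \begin{bmatrix}1&-\mu\\0&1\end{bmatrix}.
\]
This determines every expectation in Theorem \ref{Thm_norm}. In particular,
\begin{gather*}
 \Sigma_1^{\MLE}=\begin{bmatrix}a(2a-1)/b&2a-1\\2a-1&2b\end{bmatrix},\qquad
 \Sigma_2^{\MLE}=\frac{2a-1}{2b}\begin{bmatrix}1&0\\0&0\end{bmatrix}
  +\frac{\theta(2a-1)}{a-\kappa}\begin{bmatrix}\mu^2&\mu\\\mu&1\end{bmatrix},\\[1mm]
 \Sigma^{\LSE}=\frac ab\begin{bmatrix}1&0\\0&0\end{bmatrix}
  +\frac{2\theta(a+\kappa)}a\begin{bmatrix}\mu^2&\mu\\\mu&1\end{bmatrix}.
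\end{gather*}
\proofend
\end{Rem}

\appendix
\bigskip
\noindent{\bf\Large Appendix}

\section{The likelihood function}

The following standard localization argument justifies the name MLE. It plays no role
in the proofs of the limit theorems.

Let $\Phi$ and $\ell_T$ be as in the first row of the table, and let
$\vartheta,\vartheta'\in[\frac12,\infty)\times\RR^3$. Let $Q$ and $Q'$ be the laws on
$C([0,T],(0,\infty)\times\RR)$ of the solutions of \eqref{SDE} with these parameters
and a common initial distribution. Denote by $\tau_n$ the exit time of $Z$ from
$(1/n,n)\times(-n,n)$. On this rectangle the coefficients of \eqref{SDE} are Lipschitz,
so the stopped equation has a unique solution in law. Moreover,
$y^{-1/2}\Phi^\top(\vartheta-\vartheta')$ is bounded there. By Girsanov's theorem, on
the $\sigma$-algebra of events up to time $\tau:=T\wedge\tau_n$, the measure $Q$ has
density
\[
 \exp\left\{\int_0^\tau\frac{(\vartheta-\vartheta')^\top\Phi(Z_s)}{Y_s}\,\dd Z_s
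 -\frac12\int_0^\tau\frac{\|\Phi(Z_s)^\top\vartheta\|^2-\|\Phi(Z_s)^\top\vartheta'\|^2}{Y_s}
 \,\dd s\right\}
\]
with respect to $Q'$. The events $\{\tau_n>T\}$ increase to the whole path space.
Hence $\dd Q/\dd Q'=\exp\{\ell_T(\vartheta)-\ell_T(\vartheta')\}$. Fixing $a$, $b$ and
$m$ leads to the second row of the table. As in \cite{BDLP}, the resulting quadratic
function is maximized over all of $\RR^d$.

\end{document}
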